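# Optimal Portfolio Liquidation with Few Cancellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal limit order of Guéant, Lehalle and Fernandez-Tapia follows a Brownian reference price and is therefore repriced continuously. We determine how far this repricing can be reduced. We keep their CARA trader, exponential execution intensity and single unit order, with no drift and a mild condition on the parameters. Each order now has a fixed price, and at most $m$ orders may be cancelled on any path. For fixed parameters and a large inventory $q$, forbidding cancellations doubles the leading term $\frac2k q\ln q$ of the liquidation cost, and so does any fixed minimum resting time. With $m$ cancellations the smallest possible loss is asymptotic to $\frac2k q\ln^{(m+1)}q$, where $\ln^{(m+1)}$ is the iterated logarithm. We identify the loss up to $o(q)$, uniformly in $m\ge1$. We then exhibit a sharp threshold at $m=\log^*q+O(1)$: across two additional cancellations, the total loss falls from at least a multiple of $q$ to a quantity that tends to zero.

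## Introduction

The literature on optimal liquidation started with the scheduling of liquidity-taking orders, as in Almgren and Chriss [1]. Liquidation with limit orders was later studied, in the framework of Avellaneda and Stoikov [2], by Bayraktar and Ludkovski [4] for a risk-neutral trader and by Guéant, Lehalle and Fernandez-Tapia [8] for a risk-averse one. The latter model has since been extended to general intensities [7], to price signals [11] and to passive market impact [3].

In these papers the control is the distance between the order and a moving reference price. An ordinary limit order has a fixed price, so maintaining this distance means cancelling and reposting without end (see Remark 2.1 of [3]). The backtests of [8] depart from the model for this reason: an order is left untouched during a period $\Delta t$ unless it is executed. This raises a question that the model leaves open. How many cancellations does optimal liquidation require?

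Several works measure the cost of slow reactions. Moallemi and Sağlam [10] and Gao and Wang [6] study latency. Closest to our setting, Zhong and Ouyang [12] prove that, in risk-sensitive control of a given finite-state jump process, holding actions during periods of length $h$ costs $\chi h+o(h)$, and they characterize $\chi$. In their application to market making it is the distance to the reference price that is held, so orders still move with the price. These works constrain the clock. We let the trader choose when to cancel, constrain the number of cancellations, and obtain matching bounds over all strategies, uniformly in the inventory and in the terminal penalty.

The answer is $\log^*q+O(1)$, where $\log^*x$ is the number of logarithms needed to bring $x$ to $1$ or below. Thus very few cancellations recover the value computed in [8], but no fixed number does so for all inventories. Iterated logarithms also occur in the work of Cheung, Simchi-Levi and Wang [5] on pricing with few price changes, and our stages of exponentially growing scale are reminiscent of their phases. There the loss comes from learning an unknown demand. Here every parameter is known, and the loss comes from the risk that the price runs away from the last available order. Our test functions are elementary substitutes for the Macdonald functions that describe Brownian motion killed at an exponential rate [9].

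Section 1 presents the model. Section 2 states the two main theorems and describes the strategies that attain them. Section 3 treats four special cases: a fixed number of cancellations, a minimum resting time, a large terminal penalty, and pegged orders. All proofs are in the Appendix.

## 1 Setup of the model

We work on a filtered probability space satisfying the usual conditions. The reference price is $S_t=S_0+\sigma W_t$, where $W$ is a Brownian motion. A trader holds $q\ge1$ shares and has at most one unit sell order in the book. An order at price $P$ is executed with intensity $Ae^{-k\delta_t}$, where $\delta_t=P-S_t$. We write $N^a$ for the number of executions, $q_t=q-N^a_t$ for the inventory and $X$ for the cash. The trader maximizes
$$\mathbb E\big[-\exp\big(-\gamma(X_T+q_T(S_T-b))\big)\big].$$
The constants $\sigma,A,k,\gamma,T$ are positive.

Orders are posted and cancelled at stopping times, and their prices may depend on all available information. **An order keeps its price until it is executed or cancelled, or until time $T$.** The trader may also stay out of the book. An *$m$-strategy* makes at most $m$ cancellations, almost surely. A change of price counts as one cancellation. Posting after an execution is free, and so is expiry at $T$.

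We measure prices in units of $2/k$ and time in units of $4/(k\sigma)^2$, and we shift the reference price by a constant. This reduces the model to $\sigma=1$, $k=2$, $A=\frac12$, with
$$\gamma'=\frac{2\gamma}k,\qquad T'=\frac{k^2\sigma^2T}4,\qquad b'=\frac{kb}2+\frac12\ln\frac{8A}{k^2\sigma^2}.\tag{1}$$
**We assume throughout that $b'\ge0$**, that is, $8Ae^{kb}\ge k^2\sigma^2$. The reference parameters of [8] satisfy this by a factor of more than $200$. Unless stated otherwise we use the reduced units and drop the primes.

Let $z_t=e^{-\delta_t}$, with $z_t=0$ when there is no order. The execution intensity is $z_t^2/2$, and $d\ln z_t=dW_t$ while an order rests. Put
$$Y_t=\int_0^t\ln z_s\,dN^a_s-\int_0^tq_s\,dW_s,$$
where $z$ is taken left-continuous. The *cost* of a strategy is
$$\frac1\gamma\ln\mathbb E\,e^{\gamma(Y_T+bq_T)}.$$
It is the initial marked-to-market wealth minus the certainty equivalent.

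The letter $C$ denotes positive constants that depend only on the reduced parameters $(\gamma,T)$, and $C_\varepsilon$ may also depend on $\varepsilon$. Unless stated otherwise, constants never depend on $q$, $m$ or $b$.

## 2 Optimal number of cancellations

### 2.1 The benchmark

Let $w_0=1$ and, with $s$ denoting the remaining time,
$$w_j'(s)=-\gamma j^2w_j(s)+\eta w_{j-1}(s),\qquad w_j(0)=e^{-2bj},\qquad \eta=\tfrac12(1+\tfrac\gamma2)^{-1-2/\gamma}.\tag{2}$$
By Proposition 1 and Theorem 1 of [8], the function $-e^{-\gamma(X+jS)}w_j^{-\gamma/2}$ solves the Hamilton–Jacobi–Bellman equation of the problem with continuous repricing. The optimal cost and quote of that problem are
$$c_*(j,s)=-\tfrac12\ln w_j(s),\qquad \delta^*(s,j)=\frac12\ln\frac{w_j(s)}{w_{j-1}(s)}+\frac1\gamma\ln\Big(1+\frac\gamma2\Big).$$
The *loss* of a strategy is its cost minus $c_*(q,T)$. We denote by $L_m(q,b)$ the infimum of the loss over all $m$-strategies.

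The function
$$G(r)=\ln r-\frac1\gamma\ln(1-r^{-2}),\qquad r>1,$$
decreases up to $\rho=\sqrt{1+2/\gamma}$ and increases afterwards. Let
$$c_\infty(q)=\sum_{j=1}^q\big(\ln(\gamma j)+G(\rho)\big)=q\ln q+O(q).$$

**Proposition 1 (Size of the benchmark).** *Let $g_q(s)=c_*(q,s)-c_\infty(q)$. For $b\ge0$, $q\ge J\ge1$ and $s,s'\in[T/2,T]$,*
$$|g_q(s)|\le C,\qquad |g_q(s)-g_J(s')|\le C\big(1/J+|s-s'|\big).$$

### 2.2 The loss with $m$ cancellations

For $r\ge\rho$, define
$$f(r)=G(r)-G(\rho),\qquad h(r)=r-1-\ln r,\qquad F=f+h,\qquad h_*=h(\rho)>0.$$
The function $F$ increases from $h_*$ to $+\infty$. Define $\Phi:\mathbb R\to[0,\infty)$ by
$$\Phi(x)=0\quad(x\le h_*),\qquad \Phi(F(r))=f(r)\quad(r\ge\rho),$$
and write $\Phi^n$ for its $n$-th iterate. As $x\to\infty$ we have $\Phi(x)=\ln x-G(\rho)+o(1)$.

**Theorem 1 (Loss with $m$ cancellations).** *For all $q\ge1$, $b\ge0$ and $m\ge0$,*
$$\Big|\frac{L_m(q,b)}q-\Phi^{m+1}(q+b)\Big|\le C.$$
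*Moreover,*
$$\lim_{q\to\infty}\ \sup_{m\ge1,\ b\ge0}\ \Big|\frac{L_m(q,b)}q-\Phi^{m+1}(q+b)\Big|=0.$$

Each additional cancellation thus applies $\Phi$ once more to the loss per share. Here is the intuition. Suppose that the trader posts at $z=\gamma jr$ when he holds $j$ shares. He then pays about $f(r)$ per share more than the benchmark. The event that the price escapes from this order has a weight of about $e^{-\gamma jh(r)}$ in his expected disutility. If an escape consumes a cancellation and raises his loss to $x$ per share, it is negligible only when $x\le f(r)+h(r)$. The least admissible $r$ gives the loss $\Phi(x)$. Without any cancellation, an escape leaves him with the whole position until $T$, which costs an amount of order $q+b$ per share.

The iterates of $\Phi$ reach zero in finitely many steps. Let
$$\bar m=\bar m(q,b)=\min\{m\ge0:\ \Phi^{m+1}(q+b)\le h_*/2\}.$$

**Theorem 2 (Sharp threshold).** *We have $|\bar m-\log^*(q+b)|\le C$. There is $q_0=q_0(\gamma,T)$ such that, for all $q\ge q_0$ and $b\ge0$,*
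$$L_{\bar m-1}(q,b)\ge\frac{h_*}4\,q,\qquad L_{\bar m+1}(q,b)\le C.$$
*If $b$ is fixed, then $L_{\bar m+1}(q,b)\to0$ as $q\to\infty$.*

For fixed parameters and any fixed positive tolerance on the total loss, the minimal number of cancellations is therefore $\bar m$ or $\bar m+1$ once $q$ is large.

The upper bounds are obtained by chaining *stages*. A stage has parameters $r\ge\rho$, $\varepsilon\in(0,\frac14]$ and $\tau>0$:

- With $j$ shares, post an order at $z=\gamma jr$. After an execution, post the next order in the same way.
- *Interrupt* the stage if $z$ falls to $\gamma j\max(1,\varepsilon r)$, or if the stage has lasted for a time $\tau$.

At an interruption the trader cancels his order and starts the next stage. In Theorem 2 the first stage has $r=\rho$, which gives exactly the asymptotic quotes of Proposition 2 of [8]. The later stages are a reserve that makes it safe to use these quotes with fixed prices.

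### 2.3 Numerical example

In the original units $\Phi$ depends only on $\gamma/k$. For the values $\gamma=0.05$ and $k=0.3$ of [8], we get $\rho=\sqrt7$ and $h_*\approx0.67$. Starting from $q+b=10^6$:

| $m$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\Phi^{m+1}(10^6)$ | 12.38 | 1.27 | 0.07 | 0 |

Hence $\bar m+1=3$. These numbers are the main term of Theorem 1. They do not include its error term.

## 3 Special cases

### 3.1 A fixed number of cancellations

**Corollary 1 (Iterated logarithms).** *Fix all parameters and return to the original units. As $q\to\infty$, the optimal cost with continuous repricing is $\frac2kq\ln q+O(q)$. The minimal loss without cancellations is also $\frac2kq\ln q+O(q)$. For fixed $m\ge1$ the minimal loss is*
$$\frac2k\,q\ln^{(m+1)}q-q\left[\frac1k\ln\Big(1+\frac k\gamma\Big)+\frac1\gamma\ln\Big(1+\frac\gamma k\Big)\right]+o(q).$$

Forbidding cancellations doubles the leading cost, and a single cancellation removes this doubling. The leading term of the loss is the same for all positive values of $\sigma$ and $\gamma$.

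### 3.2 A minimum resting time

We now allow any number of cancellations, but an order may be cancelled only after it has rested for a time $\Delta$. This is the constraint used in the backtests of [8].

**Proposition 2 (Minimum resting time).** *For $q\ge1$, $b\ge0$ and $0<\Delta\le T$, every such strategy has a loss of at least $q\ln(q\Delta)-Cq$.*

For fixed $\Delta$ and $b$, the minimal loss is therefore $q\ln q+O(q)$, as if cancellations were forbidden. A loss of $O(q)$ requires $\Delta=O(1/q)$. For large inventories, one cancellation at a freely chosen time is worth more than any number of cancellations subject to a fixed delay.

### 3.3 Limiting behavior as $b\to+\infty$

The benchmark stays bounded as $b\to\infty$, by Proposition 1. In contrast, for fixed $q$ and $m$, Theorem 1 gives $L_m(q,b)=q\ln^{(m+1)}b+O(q)\to\infty$. The value of the forced-liquidation limit of [8] cannot be approached with a bounded number of cancellations, even for one share.

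Uniformity in $b$ has a second use. By (1), the parameter $A$ enters only through the reduced $b$. Theorem 1 and the two inequalities of Theorem 2 thus remain valid when $A$ grows with $q$. In particular $A$ may be a large multiple of $q^2$, which makes all the asymptotic quotes of [8] positive.

### 3.4 Pegged orders

**Proposition 3 (Pegged orders).** *Suppose that orders can be pegged to the reference price. The strategy that keeps $z_t=\gamma\rho\,q_{t-}$ changes its offset only at executions. For fixed $b$, its loss is bounded uniformly in $q$.*

For fixed $b$, the growth of the loss in Theorem 1 is thus due to the motion of the price away from a resting order.

## Conclusion

In the model of [8], continuous repricing can be replaced by $\log^*q+O(1)$ cancellations with a vanishing loss, and this number is optimal up to one unit. Below the threshold the loss is given by the iterates of one explicit map.

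Three features of the setting matter. The cap holds on every path, and our lower bounds say nothing about a cap on the expected number of cancellations. Only one order is in the book at a time, as in [8]. Finally, exponential utility gives a large weight to rare escapes of the price. It would be interesting to know the corresponding threshold for other risk criteria and for the general intensities of [7].

## Appendix

**Preliminaries.**

We have $0\le f'(r)\le1/r$ and $h'(r)=1-1/r$. Hence $\Phi'(F(r))=f'/(f'+h')\le1/r$. Also $F(r)=r+O(1)$. It follows that $\Phi$ is nondecreasing and $1/\rho$-Lipschitz, that
$$\Phi\text{ is }\tfrac1r\text{-Lipschitz on }[F(r),\infty)\quad\text{and}\quad\tfrac C{1+x}\text{-Lipschitz on }[x,\infty)\text{ for }x\ge0,\tag{3}$$
and that, for $x\ge0$,
$$|\Phi(x)-\ln(1+x)|\le C,\qquad \Phi(x)\le(x-h_*)^+.\tag{4}$$

Put $D=z\,\partial_z$ and $\mathcal L_\nu=(D-\nu)^2-z^2$. Suppose that the inventory is $j\ge1$, and let $\nu=\gamma j$. Let $V_t=v(t,z_t)$ while an order rests, and let $V$ jump to $v^+$ at an execution. By Itô's formula, the drift of $e^{\gamma Y}V$, including the compensator of the jump, is
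$$e^{\gamma Y}\Big(\partial_tv+\tfrac12\mathcal L_\nu v+\tfrac12z^{2+\gamma}v^+\Big).\tag{5}$$
If $v$ does not depend on $z$, this also holds for pegged orders and, with $z=0$, when there is no order.

**Lemma 1 (Verification).** *Fix a strategy and a bounded adapted process $V\ge0$ with $V_T\le e^{\gamma bq_T}$. Suppose that $e^{\gamma Y}V$ is the sum of a constant $V_0>0$, a local martingale starting at zero and a nonnegative nondecreasing process. Then the cost is at least $\gamma^{-1}\ln V_0$.*

*Proof.* We may assume that the cost is finite, so that $e^{\gamma Y_T}$ is integrable. For a stopping time $\tau\le T$,
$$Y_T-Y_\tau\ge-\int_\tau^T(\ln z)^-dN^a-\int_\tau^Tq\,dW.$$
Since $\frac12z^2(\ln z)^-\le1$, the right side has conditional mean at least $-T$. Jensen's inequality gives $e^{\gamma Y_\tau}\le e^{\gamma T}\mathbb E[e^{\gamma Y_T}\mid\mathcal F_\tau]$. The variables $e^{\gamma Y_\tau}V_\tau$ are thus uniformly integrable, and localization gives $\mathbb E[e^{\gamma Y_T}V_T]\ge V_0$. ∎

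For $V_t=w_{q_t}(T-t)^{-\gamma/2}$, the Hamilton–Jacobi–Bellman equation says that (5) is nonnegative and vanishes at $\delta=\delta^*$. Lemma 1 therefore shows that all losses are nonnegative.

**Proof of Proposition 1:**

A direct computation gives $e^{-2c_\infty(q)}=(\eta/\gamma)^q/(q!)^2$. By (2), the functions $\omega_q=e^{-2g_q}$, with $\omega_0=1$, satisfy
$$\omega_q'=\gamma q^2(\omega_{q-1}-\omega_q).\tag{6}$$
Hence $\omega_q(s)=\mathbb E[\omega_{I_s}(0)]$, where $I$ is a pure death process started at $q$, with rate $\gamma j^2$ in state $j$. For $j\ge1$, Chernoff's bound gives
$$\mathbb P(I_s\ge j)\le e^{-\gamma j^2s/2}\prod_{i\ge j}\Big(1-\frac{j^2}{2i^2}\Big)^{-1}\le e^{-\gamma j^2s/2+2j}.$$
Moreover $\omega_j(0)\le e^{2c_\infty(j)}\le C^j(j!)^2$. So $\omega_q\le C$ on $[T/2,T]$, and the forward equation gives, on the same interval,
$$|\omega_q'(s)|\le\sum_{j\ge1}\mathbb P(I_s=j)\,\gamma j^2\big(\omega_{j-1}(0)+\omega_j(0)\big)\le C.$$
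By (6), $|\omega_q-\omega_{q-1}|\le C/q^2$. Finally, with independent standard exponential variables $\mathcal E_i$,
$$\omega_q(s)\ge\mathbb P(I_s=0)\ge\mathbb P\Big(\sum_{i\ge1}\frac{\mathcal E_i}{\gamma i^2}\le\frac T2\Big)>0.$$
Both claims follow by taking logarithms. ∎

**Proof of Theorem 1, lower bound:**

Fix $\varepsilon\in(0,\frac14]$.

**Lemma 2 (A test function).** *There is $a=a(\varepsilon,\gamma)\in(0,1]$ with the following property. For every $\nu\ge\gamma$ there is a nonincreasing function $\psi:(0,\infty)\to(0,1]$, of class $C^1$ and piecewise $C^2$, such that*
$$\mathcal L_\nu\psi\ge a(\nu^2+z^2)\psi,\qquad \psi(\nu r)\ge a\,e^{-\nu(h(r)+3\varepsilon r)}\quad(r\ge\rho).$$

*Proof.* Let $\kappa=1+\varepsilon$, and extend $h$ to $[1,\infty)$ by the same formula.

If $\nu\ge4/\varepsilon$, take $\psi(z)=\exp(-\nu h(\max(1,\kappa z/\nu)))$. For $z<\nu/\kappa$ we have $\psi=1$ and $\mathcal L_\nu\psi=\nu^2-z^2\ge(1-\kappa^{-2})\nu^2$. For $z>\nu/\kappa$, $\psi$ is proportional to $z^\nu e^{-\kappa z}$, so
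$$\mathcal L_\nu\psi/\psi=(\kappa^2-1)z^2-\kappa z\ge\varepsilon z^2.$$
This gives the first inequality. The second follows from $h(\kappa r)\le h(r)+\varepsilon r$.

If $\gamma\le\nu<4/\varepsilon$, let $\alpha=\min(\gamma,\frac12)$ and take $\psi(z)=\exp(-\kappa z-2z^\alpha/\alpha)$. Then
$$\mathcal L_\nu\psi/\psi=(\nu+\kappa z+2z^\alpha)^2-\kappa z-2\alpha z^\alpha-z^2\ge\nu^2+(\kappa^2-1)z^2,$$
because $4\nu z^\alpha\ge2\alpha z^\alpha$ and $4z^{2\alpha}+4\kappa z^{1+\alpha}\ge\kappa z$. Also
$$-\ln\psi(\nu r)=\nu h(r)+\varepsilon\nu r+\nu(1+\ln r)+\tfrac2\alpha(\nu r)^\alpha,$$
and each of the last two terms is at most $\varepsilon\nu r+C_\varepsilon$. ∎

**Lemma 3 (A subsolution for one order).** *There are $\theta\in(0,\gamma/4]$ and $K_1>0$, depending only on $(\varepsilon,\gamma)$, such that the following holds. Let $j\ge1$, $\nu=\gamma j$, $r\ge\rho$ and $R=\nu^\gamma e^{\gamma(G(r)-\varepsilon)}$. Put $u=1$ if $r=\rho$, and $u=1+\psi/(a\psi(\nu r))$ if $r>\rho$. Then*
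$$\tfrac12\mathcal L_\nu u+\tfrac12z^{2+\gamma}/R\ge2\gamma\theta j^2u,\qquad 1\le u\le e^{\gamma j(h(r)+3\varepsilon r)+\gamma K_1}.$$

*Proof.* The bounds on $u$ follow from Lemma 2, with $e^{\gamma K_1}=2/a^2$. With $x=z/\nu$,
$$\mathcal L_\nu1+z^{2+\gamma}/R=\nu^2P(x),\qquad P(x)=1-x^2+x^{2+\gamma}e^{\gamma(\varepsilon-G(r))}.$$
For $x>1$, the definition of $G$ gives
$$P(x)=(x^2-1)\big(e^{\gamma(G(x)-G(r)+\varepsilon)}-1\big).$$
In particular $P(x)\ge(\rho^2-1)\gamma\varepsilon=2\varepsilon$ for $x\ge r$.

If $r=\rho$, then $P$ is also positive on $[0,\rho]$, because $\rho$ minimizes $G$. Hence $\inf P>0$, which proves the claim.

If $r>\rho$ and $x\ge r$, Lemma 2 gives
$$\mathcal L_\nu u+z^{2+\gamma}/R\ge2\varepsilon\nu^2+a\nu^2(u-1).$$
If $r>\rho$ and $x<r$, then $u-1\ge1/a$, and
$$\mathcal L_\nu u+z^{2+\gamma}/R\ge-z^2+a(\nu^2+z^2)(u-1)\ge a\nu^2u/2.$$
The claim follows for $\theta$ small enough. ∎

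*Step 1: a hierarchy of subsolutions.* Let $\kappa_0=\min(1,\theta T/2)$. Choose $K=K(\varepsilon,\gamma,T)\ge0$ such that
$$c_\infty(j)+\kappa_0j(j+b)\le bj+\theta Tj^2+K\qquad(j\ge0,\ b\ge0).\tag{7}$$
Put $\ell_{-1}(j)=\kappa_0(j+b)$. For $n\ge0$ and $j\ge1$, let $r_n(j)$ be the solution $r>\rho$ of
$$F(r)+3\varepsilon r=\ell_{n-1}(j)-K_1/j$$
if there is one, and let $r_n(j)=\rho$ otherwise. Then put
$$\ell_n(j)=\frac1j\sum_{i=1}^jf(r_n(i)).$$
By induction, $r_n$ and $\ell_n$ are nonnegative and nondecreasing in $j$. Let $u_{n,j}$ be the function of Lemma 3 for $r=r_n(j)$, and let
$$v_n(j)=\exp\big(\gamma(c_\infty(j)+j\ell_n(j)-\varepsilon j-K)\big),\qquad v_n(0)=e^{-\gamma K}.$$
For $n\ge0$, the ratio $v_n(j)/v_n(j-1)$ is the number $R$ of Lemma 3. Moreover
$$v_n(j)\le v_n(j)\,u_{n,j}(z)\le v_{n-1}(j).\tag{8}$$
If $r_n(j)>\rho$, this follows from $\ell_n(j)\le f(r_n(j))$, the bounds on $u$ and the equation for $r_n(j)$. If $r_n(j)=\rho$, it holds because $\ell_n(j)=0$ and $u_{n,j}=1$.

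*Step 2: verification.* Consider any $m$-strategy. When it has $j$ shares and $n$ cancellations left, define
$$V_t=e^{-\gamma\theta j^2t}\,v_n(j)\,u_{n,j}(z_t),$$
omitting the last factor when there is no order. Simultaneous events are treated one after the other.

By (8), posting or cancelling an order cannot decrease $V$. After an execution, $V$ is at least $e^{-\gamma\theta j^2t}v_n(j)/R$. So (5) is nonnegative while an order rests, by Lemma 3. It is also nonnegative when there is no order, since $\theta\le\gamma/4$. Finally, (8) and (7) give
$$V_T\le e^{-\gamma\theta q_T^2T}v_{-1}(q_T)\le e^{\gamma bq_T}.$$
Lemma 1, with $V_0=v_m(q)$, and Proposition 1 yield
$$L_m(q,b)\ge q\ell_m(q)-\varepsilon q-C_\varepsilon.\tag{9}$$

*Step 3: comparison with the iterates of $\Phi$.* For $r=r_m(i)$ we always have $\ell_{m-1}(i)\le F(r)+3\varepsilon r+K_1/i$. By (3), $\Phi(\ell_{m-1}(i))\le f(r)+3\varepsilon+K_1/i$. Thus
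$$\ell_m(j)\ge\frac1j\sum_{i=1}^j\Phi(\ell_{m-1}(i))-3\varepsilon-K_1\frac{1+\ln j}j.\tag{10}$$
Put
$$d_m(j)=\sup_{b\ge0}\big(\Phi^{m+1}(j+b)-\ell_m(j)\big)^+.$$
By (3), $\Phi(y)-\Phi(x)\le C\ln(y/x)$ for $0<x\le y$. The averages of $\ln(j/i)$ and of $\ln^2(j/i)$ over $1\le i\le j$ are bounded. Hence (10) gives $\bar d_0:=\sup_jd_0(j)\le C_\varepsilon$.

Let $\lambda_i$ be the Lipschitz constant of $\Phi$ on $[\Phi(i)-\bar d_0,\infty)$. Then $\lambda_i\le1$ and $\lambda_i\to0$. For $m\ge1$ and $i\le j$,
$$\Phi^{m+1}(j+b)-\Phi^{m+1}(i+b)\le C\lambda_i\ln(j/i).$$
The average of the right side over $i\le j$ tends to zero, by the Cauchy–Schwarz inequality. Furthermore, $\Phi^{m+1}(i+b)-\Phi(\ell_{m-1}(i))$ is at most $\lambda_i\bar d_0$ if $m=1$, and at most $d_{m-1}(i)/\rho$ if $m\ge2$.

By (10), there is therefore a sequence $o_j\to0$ of nonnegative numbers, independent of $m$, such that
$$d_1(j)\le3\varepsilon+o_j,\qquad d_m(j)\le\frac1{\rho j}\sum_{i=1}^jd_{m-1}(i)+3\varepsilon+o_j\quad(m\ge2).$$
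Since $\rho>1$, induction on $m$ shows that $d(j)=\sup_{m\ge1}d_m(j)$ is bounded in $j$. Taking the supremum over $m$ and then the upper limit in $j$ gives $\limsup_jd(j)\le3\varepsilon/(1-1/\rho)$.

Now (9) with $\varepsilon=\frac14$ gives the lower bound in the first assertion. Letting $q\to\infty$ and then $\varepsilon\to0$ gives the lower bound in the second. ∎

**Proof of Theorem 1, upper bound:**

We first study one order of a stage, with no deadline. Let $\nu=\gamma j$, $z_t=\nu re^{W_t}$ and $\Lambda_t=\frac12\int_0^tz_s^2ds$. The execution time $\zeta$ is given by $\Lambda_\zeta=\mathcal E$, where $\mathcal E$ is standard exponential and independent of $W$. Let $H$ be the first time at which $z_t=\nu\max(1,\varepsilon r)$. Note that
$$z_t\ge\nu\quad\text{and}\quad\Lambda_t\ge\tfrac12(\varepsilon\nu r)^2t\qquad(t\le H).\tag{11}$$
Set $p=2$ if $r=\rho$, and $p=1$ otherwise.

**Lemma 4 (One order).** *There is $\lambda_0=\lambda_0(\gamma)>0$ such that, for $0\le\lambda\le\lambda_0$ and $t\ge0$,*
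$$\mathbb E\big[e^{-\nu W_H};H<\zeta\big]\le e^{-\nu(h(r)-\varepsilon r)},\tag{12}$$
$$\mathbb E\big[e^{-\nu W_t};t<\zeta\wedge H\big]\le Ce^{-\lambda_0(\varepsilon\nu r)^2t/2},\tag{13}$$
$$\mathbb E\big[z_\zeta^\gamma e^{-\nu W_\zeta+\lambda\mathcal E};\zeta<H\big]\le\nu^\gamma e^{\gamma G(r)}\big(1+Cj^{-p}+C\lambda\big).\tag{14}$$

*Proof.* Let $\xi=-\min_{t\le\zeta\wedge H}W_t$ and $\bar\xi=\ln(r/\max(1,\varepsilon r))$, so that $0\le\xi\le\bar\xi\le\ln r$. By Itô's formula, $e^{-z_t-\Lambda_t}$ is a supermartingale. Stopping it when $W$ reaches $-x$ gives
$$\mathbb P(\xi\ge x)\le\exp\big(-\nu r(1-e^{-x})\big),\qquad0\le x\le\bar\xi.$$
The choice $x=\bar\xi$ proves (12), since $r-\max(1,\varepsilon r)-\bar\xi\ge h(r)-\varepsilon r$.

Choose $\beta\in(0,1]$ with $1+3\beta\le(\rho-1)/\ln\rho$. For $x\le\ln r$, concavity gives
$$r(1-e^{-x})\ge x\,\frac{r-1}{\ln r}\ge(1+3\beta)x.$$
Hence $\mathbb Ee^{(1+2\beta)\nu\xi}\le C$. By Hölder's inequality there is $\lambda_0>0$ with
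$$\mathbb E\,e^{(1+\beta)\nu\xi+2\lambda_0\mathcal E}\le C.\tag{15}$$
On $\{t<\zeta\wedge H\}$ we have $-W_t\le\xi$ and $\Lambda_t\le\mathcal E$. So (11) and (15) give (13).

Write $y=W_\zeta$ and $\pi(Z)=\mathbb E[e^{-\nu y}Z;\zeta<H]$. The left side of (14) equals $\nu^\gamma e^{\gamma G(r)}B(\lambda)$, where
$$B(\lambda)=(1-r^{-2})\,\pi(e^{\gamma y+\lambda\mathcal E}).$$
On $\{\zeta<H\}$ we have $e^{-(\nu-\gamma)y}\le e^{\nu\xi}$. Thus (15) gives $B(0)\le C$ and $B(\lambda)\le B(0)+C\lambda$. It remains to prove $B(0)\le1+Cj^{-p}$ when $\beta\nu\ge2(\gamma+2)$.

The process
$$e^{-\nu W_t-\Lambda_t}+\int_0^te^{-\nu W_s-\Lambda_s}\big(1-\nu^2/z_s^2\big)\,d\Lambda_s$$
is a local martingale, and it is nonnegative up to $H$ by (11). Since $\zeta$ has conditional law $e^{-\Lambda_s}d\Lambda_s$ given $W$, we obtain $\pi(1-r^{-2}e^{-2y})\le1$. Therefore
$$B(0)\le1+\pi(Q(y)),\qquad Q(y)=(1-r^{-2})e^{\gamma y}+r^{-2}e^{-2y}-1.$$
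We have $Q(0)=0$, and also $Q'(0)=0$ if $r=\rho$. Hence
$$|Q(y)|\le C|y|^pe^{(\gamma+2)|y|}\le C\nu^{-p}e^{\beta\nu|y|}.$$
Finally $\pi(e^{\beta\nu|y|})\le\mathbb Ee^{(1+\beta)\nu\xi}\le C$. ∎

**Lemma 5 (One stage).** *Run a stage $(r,\varepsilon,\tau)$ from $q$ shares, with $\tau\le T$ and a horizon of at least $\tau$. Declare it completed when the inventory reaches a given $J<q$. Suppose that the conditional cost of what follows is at most*

- *$c_\infty(J)+Jf(r)+g$ after completion;*
- *$c_\infty(j)+j\ell+K$ after an interruption with $j$ shares, where $\ell\le F(r)-2\varepsilon r$.*

*Then the total cost $\mathcal C$ satisfies*
$$e^{\gamma(\mathcal C-c_\infty(q)-qf(r))}\le\big(e^{\gamma g}+e^{\gamma K}\Sigma_J\big)\prod_{J<i\le q}(1+Ci^{-p}),$$
*where*
$$\Sigma_J=\sum_{j>J}\Big(e^{-\gamma\varepsilon rj}+e^{Crj-\varepsilon^2\tau r^2j^2/C}\Big)\le e^{C_\varepsilon/\tau}.$$

*Proof.* Let $\Pi$ be the product in the statement, and put
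$$R_j=\prod_{j<i\le q}(\gamma i)^\gamma e^{\gamma G(r)}=e^{\gamma(c_\infty(q)-c_\infty(j)+(q-j)f(r))}.$$
The *weight* of an outcome is the expectation of $e^{\gamma Y}$, at the end of the stage, on that outcome. We apply the strong Markov property at the executions.

By (14), completion has weight at most $\Pi R_J$. By (14) and (12), an interruption caused by the price, with $j$ shares left, has weight at most $\Pi R_je^{-\gamma j(h(r)-\varepsilon r)}$.

For an interruption at the deadline with $j$ shares, let $\mu=\lambda_0(\varepsilon\gamma jr)^2/2$ and let $t_j$ be the time at which the inventory reaches $j$. By (13), the weight is at most
$$Ce^{-\mu\tau}\,\mathbb E\big[e^{\gamma Y_{t_j}+\mu t_j};\ \text{the stage reaches }j\big].$$
By (11), the order executed with inventory $i>j$ has a duration $\zeta_i$ with $\mu\zeta_i\le\lambda_0(j/i)^2\mathcal E_i$. We apply (14) with $\lambda=\lambda_0(j/i)^2$ and use $\sum_{i>j}(j/i)^2\le j$. The weight is then at most $\Pi R_je^{Cj-\mu\tau}$.

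We multiply these weights by the exponentials of the continuation costs and sum, using $\ell-f(r)\le h(r)-2\varepsilon r\le r$. This gives the main inequality. The bound on $\Sigma_J$ follows from $Cx-\varepsilon^2\tau x^2/C\le-x+C_\varepsilon/\tau$. ∎

Fix $q$ and $b$. An *$m$-rule* is an $m$-strategy, defined for every initial inventory $j\le q$, whose decisions do not use the horizon. We say that it has *bound* $(s,\ell,K)$, with $\ell,K\ge0$, if its cost is at most $c_\infty(j)+j\ell+K$ for every $j\le q$ and every horizon in $[s,T]$. A bound $(s,\ell,K)$ implies the bound $(s,\ell+K,0)$.

*Step 1: adding a cancellation.* Take an $(m-1)$-rule with bound $(s,\ell,K)$, and let $s+\tau\le T$. Let $r\ge\rho$ be minimal with $F(r)-2\varepsilon r\ge\ell$. If $r>\rho$, then $F(r)=\ell+2\varepsilon r$ and $r\le C(1+\ell)$. By (3), we get $f(r)\le\Phi(\ell)+C\varepsilon$ in all cases.

Run the stage $(r,\varepsilon,\tau)$. At an interruption, cancel the order and follow the given rule. We apply Lemma 5 with $J=0$ and $g=0$, noting that $\sum_{i\le j}C/i\le\varepsilon j+C_\varepsilon$. The resulting $m$-rule has bound
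$$\big(s+\tau,\ \Phi(\ell)+C\varepsilon,\ K+C_\varepsilon/\tau\big).\tag{16}$$

*Step 2: no cancellation.* For a horizon in $[T/2,T]$, run a stage with $\varepsilon=\frac14$ whose deadline is the horizon itself. If the price interrupts it, leave the order in place and never post again. This defines a $0$-rule.

Suppose that this interruption occurs with $j$ shares and at the level $z\le\gamma qr$. Let $Z$ be the subsequent increment of $W$ up to the horizon. The subsequent increment of $Y$ is $\ln z-(j-1)Z$ if the order is eventually executed, and $-jZ$ otherwise. The continuation cost is thus at most
$$bj+\tfrac12\gamma Tj^2+\gamma^{-1}\ln\big(1+(\gamma qr)^\gamma\big).$$
This also bounds the continuation cost $bj$ at the deadline.

Since $c_\infty(j)\ge-Cj$, we can take $K=0$ and $\ell=C(q+b)+\ln r$ in Lemma 5. The condition $\ell\le F(r)-r/2$ holds when $r$ is a large enough constant multiple of $q+b$. We obtain a $0$-rule with bound $(T/2,\ \Phi(q+b)+C,\ 0)$.

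*Step 3: the uniform estimate.* Starting from Step 2, apply Step 1 for $n=1,\dots,m$, with $\varepsilon=\frac14$ and $\tau_n=T/(8(m-n+1)^2)$. These times sum to less than $T/4$. Absorbing $K$ into $\ell$ after each application, we replace $\ell$ by $\Phi(\ell)+C(m-n+1)^2$ at step $n$. Since $\Phi$ is $1/\rho$-Lipschitz and $\sum_ii^2\rho^{-i}<\infty$, we obtain for every $m$ an $m$-rule with bound
$$\big(3T/4,\ \Phi^{m+1}(q+b)+C_0,\ 0\big),\tag{17}$$
where $C_0=C_0(\gamma,T)$. With Proposition 1, this proves the first assertion.

*Step 4: the sharp estimate.* Fix $\varepsilon$ and an integer $n\ge1$. For $m\ge1$ let $n'=\min(n,m)$. Start from (17) with $m-n'$ cancellations, and apply Step 1 $n'$ times with $\tau=T/(8n)$. The resulting $K$ is bounded in terms of $(\varepsilon,n,\gamma,T)$, and
$$\ell\le\Phi^{n'}\big(\Phi^{m-n'+1}(q+b)+C_0\big)+C\varepsilon.$$
If $n'=n$, the first term exceeds $\Phi^{m+1}(q+b)$ by at most $C_0\rho^{-n}$. If $n'=m$, it does so by at most $C/(1+\Phi(q))$, by (3).

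Consequently, for every $\chi>0$ there are $q_\chi$ and $K_\chi$ such that, for all $q\ge q_\chi$, $b\ge0$ and $m\ge1$, some $m$-rule has bound
$$\big(7T/8,\ \Phi^{m+1}(q+b)+\chi,\ K_\chi\big).\tag{18}$$
With Proposition 1, this completes the proof of Theorem 1. ∎

**Proof of Theorem 2:**

*Size of $\bar m$.* Let $x=q+b$, let $x_1$ be a large constant, and let $n_0$ be the first $n\ge0$ with $\ln^{(n)}x\le x_1$. Then $n_0=\log^*x+O(1)$. By (4) and induction, $|\Phi^n(x)-\ln^{(n)}x|\le C+1$ for $n\le n_0$, where $C$ is the constant of (4). Thus $\Phi^n(x)>h_*$ for $n<n_0$, while $\Phi^{n_0}(x)$ is bounded. By (4), a bounded number of further iterations gives zero. Hence $\bar m=n_0+O(1)$.

*Linear loss.* For large $q$ we have $\bar m\ge2$, and $\Phi^{\bar m}(q+b)>h_*/2$ by definition. The second assertion of Theorem 1 gives $L_{\bar m-1}\ge h_*q/4$.

*Bounded loss.* By (18) with $\chi=h_*/4$, for large $q$ there is an $\bar m$-rule with bound $(7T/8,\,3h_*/4,\,K_\chi)$. We call it the reserve rule. Fix $\varepsilon=\min(\frac14,h_*/(8\rho))$, so that $3h_*/4\le F(\rho)-2\varepsilon\rho$.

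Run the stage $(\rho,\varepsilon,T/8)$. At an interruption, cancel the order and follow the reserve rule. Here $f(\rho)=0$ and $p=2$, so the product in Lemma 5 is bounded. Taking $J=0$ shows that the cost is at most $c_\infty(q)+C$. Proposition 1 gives $L_{\bar m+1}\le C$.

*Vanishing loss.* Fix $b$. First consider a fixed inventory $J\ge1$, a horizon $s\le T$, and the following $n$-strategy. Post at the quote $\delta^*$ initially and after each execution, and reprice to $\delta^*$ at the multiples of $T/n$. We claim that its cost is at most $c_*(J,s)+\iota_n$, where $\iota_n\to0$ uniformly in $s$.

In the proof of this claim, $C'$ may depend on $J$ and $b$. The functions $\ln w_j$ and $\delta^*(\cdot,j)$, for $j\le J$, are $C^1$ on $[0,T]$. Let $\Omega_n$ be the modulus of continuity of $W$ on $[0,T]$ at scale $T/n$. Then
$$|\delta_t-\delta^*(s-t,q_{t-})|\le\Omega_n+C'/n.$$
The process $U_t=e^{\gamma Y_t}w_{q_t}(s-t)^{-\gamma/2}$ is at most $C'e^{C'\sup|W|}$, because there are at most $J$ executions. Its drift (5) vanishes at $\delta^*$, and is therefore at most
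$$C'(\Omega_n+1/n)\,e^{C'\sup|W|}.$$
The expectation of this bound tends to zero by dominated convergence. Localization and Fatou's lemma give $\mathbb EU_s\le U_0+o(1)$, uniformly in $s$. Since $U_0=e^{\gamma c_*(J,s)}$ is bounded away from zero, the claim follows.

Now fix $J$ and $\tau\le T/8$, and run the stage $(\rho,\varepsilon,\tau)$ from $q>J$ shares. At an interruption, cancel the order and follow the reserve rule. If the inventory reaches $J$ first, no cancellation has been used, and we follow the strategy of the claim with $n=\bar m+1$. By Proposition 1, Lemma 5 applies with
$$g=g_q(T)+C(1/J+\tau)+\iota_{\bar m+1}.$$
Since $\bar m\to\infty$ as $q\to\infty$ and $|g_q(T)|\le C$, we get
$$\limsup_{q\to\infty}e^{\gamma L_{\bar m+1}(q,b)}\le e^{C/J}\big(e^{C(1/J+\tau)}+C\Sigma_J\big).$$
For fixed $\tau$, $\Sigma_J\to0$ as $J\to\infty$. Letting $J\to\infty$ and then $\tau\to0$ shows that the upper limit is at most $1$. As losses are nonnegative, $L_{\bar m+1}\to0$. ∎

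**Proof of Corollary 1:**

From $\Phi(x)=\ln x-G(\rho)+o(1)$ we get by induction, for fixed $m$ and $b$,
$$\Phi^{m+1}(q+b)=\ln^{(m+1)}q-G(\rho)+o(1).$$
We apply Theorem 1 and Proposition 1 and multiply by $2/k$. The shift of the reference price changes costs by $O(q)$ and leaves losses unchanged. By (1), $\frac2kG(\rho)$ is the bracket in the statement. ∎

**Proof of Proposition 2:**

We repeat the construction used for the lower bound in Theorem 1, with $\varepsilon=\frac14$, but starting from
$$\ell_{-1}(j)=\kappa_1j\Delta,\qquad\kappa_1=\min(\theta,\kappa_0/T).$$
Then (8) and (10) still hold, and (7) applies because $\ell_{-1}(j)\le\kappa_0j$. Moreover (8) gives $u_{0,j}\le e^{\gamma j\ell_{-1}(j)}\le e^{\gamma\theta j^2\Delta}$.

When the inventory is $j$ and an order of age $t'$ is resting, let
$$V_t=e^{-\gamma\theta j^2(t+t')}\,v_0(j)\,u_{0,j}(z_t).$$
When there is no order, let $V_t=e^{-\gamma\theta j^2t}v_0(j)$. Posting cannot decrease $V$. Neither can a cancellation, since it occurs at an age $t'\ge\Delta$. The term $2\gamma\theta j^2u$ in Lemma 3 absorbs both time derivatives, so (5) is nonnegative. The terminal inequality holds as before.

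By Lemma 1, Proposition 1, (10) and (4), the loss is at least
$$q\ell_0(q)-Cq\ge\sum_{i=1}^q\ln(\kappa_1i\Delta)-Cq\ge q\ln(q\Delta)-Cq.\qquad∎$$

**Proof of Proposition 3:**

Take $V_t=e^{\gamma c_\infty(q_t)}$. For $z=\nu\rho$, the drift (5) is proportional to $1-\rho^2+\rho^{2+\gamma}e^{-\gamma G(\rho)}=0$. So $e^{\gamma Y}V$ is a nonnegative local martingale, hence a supermartingale. The cost is therefore at most $c_\infty(q)+\sup_{j\ge0}(bj-c_\infty(j))$. The supremum is finite, and Proposition 1 concludes the proof. ∎

## References

[1] R. Almgren and N. Chriss. Optimal execution of portfolio transactions. *Journal of Risk*, 3(2):5–39, 2000.

[2] M. Avellaneda and S. Stoikov. High-frequency trading in a limit order book. *Quantitative Finance*, 8(3):217–224, 2008.

[3] A. Barzykin, R. Boyce, E. Neuman and S. Tuschmann. Optimal execution with passive market impact. arXiv:2607.28323, 2026.

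[4] E. Bayraktar and M. Ludkovski. Liquidation in limit order books with controlled intensity. *Mathematical Finance*, 24(4):627–650, 2014.

[5] W. C. Cheung, D. Simchi-Levi and H. Wang. Dynamic pricing and demand learning with limited price experimentation. *Operations Research*, 65(6):1722–1731, 2017.

[6] X. Gao and Y. Wang. Optimal market making in the presence of latency. arXiv:1806.05849, 2018.

[7] O. Guéant and C.-A. Lehalle. General intensity shapes in optimal liquidation. *Mathematical Finance*, 25(3):457–495, 2015.

[8] O. Guéant, C.-A. Lehalle and J. Fernandez-Tapia. Optimal portfolio liquidation with limit orders. *SIAM Journal on Financial Mathematics*, 3(1):740–764, 2012. arXiv:1106.3279.

[9] H. Matsumoto and M. Yor. Exponential functionals of Brownian motion, I: Probability laws at fixed time. *Probability Surveys*, 2:312–347, 2005.

[10] C. C. Moallemi and M. Sağlam. The cost of latency in high-frequency trading. *Operations Research*, 61(5):1070–1086, 2013.

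[11] F. Yu. Explicit signal-adaptive sequential optimal execution quotes. arXiv:2605.24242, 2026.

[12] T. Zhong and Y. Ouyang. The optimal cost of holding actions fixed in jump control. arXiv:2605.24878, 2026.
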